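# One Scalar Measurement Enforces Star-Shaped Time-varying Constraints on Unknown Euler-Lagrange Systems with Full or Indefinite Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free controllers that keep an Euler-Lagrange system inside time-varying position bounds normally measure every constrained coordinate. This article shows that one exact scalar reading is enough. For box constraints, the reading is the largest normalized tracking error, without its joint or its sign. A single switching controller enforces such constraints, and more general non-vanishing star-shaped ones, with bounded input. It knows neither the dynamics, the input directions, the reference, nor any uncertainty bound. For fully actuated systems, the position and velocity errors also converge to zero. For underactuated systems, the constraints on all coordinates are enforced under an indefiniteness condition on the inertia. If that condition fails, an arbitrarily small change of inertia makes some constraints impossible to enforce by any input. The result concerns solvability, and the gains it uses are far beyond practical values.

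**Keywords:** Adaptive control, time-varying constraints, Euler-Lagrange system, scalar measurement, underactuation

## 1. Introduction

A robot described by Euler-Lagrange (EL) equations often has to stay within a prescribed distance of a desired motion although its inertia, friction and load are unknown. Barrier Lyapunov functions (Tee et al., 2009), funnel control (Ilchmann et al., 2002; Berger et al., 2023) and prescribed performance control (Bechlioulis and Rovithakis, 2008) address such requirements. Sankaranarayanan et al. (2023) stressed that the uncertainty of an EL system depends on its state and has no a priori bound. They proposed an adaptive law for time-varying constraints in this setting. With $n$ degrees of freedom, that law uses $2n$ measurements and $n$ actuators of known direction.

Recent designs remove the velocity measurements (cf. Paul and Jagtap, 2026; Gkesoulis et al., 2026; Schaa and Berger, 2026). They still read the whole error vector and use one input for each constrained output. The requirement itself, however, is one inequality on one number. It is natural to ask whether that number carries enough information to enforce it.

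Feedback from a scalar is studied in range-only station keeping (Cao and Morse, 2007) and in extremum seeking, including versions for mechanical systems (Suttner, 2023) and for safety (Wang et al., 2026). Extremum seeking gives practical stability or safety once the dither parameters pass thresholds that depend on the plant. Without a priori bounds, these thresholds are unavailable, and a hard constraint must also hold while they are being sought.

Oscillatory inputs can replace missing actuators when the model is known (cf. Martínez et al., 2003; Bressan and Rampazzo, 2010; Barbero-Liñán and Sigalotti, 2015). The related controllability conditions involve the indefiniteness of a vector-valued quadratic form (Bullo and Lewis, 2005). These constructions use the model to select the oscillations.

To our knowledge, no earlier controller enforces hard constraints on an unknown multi-joint EL system from one scalar, even under full actuation. The contributions of this article are the following:

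- One controller, reading a scalar measure of the error, enforces star-shaped position constraints for all time with bounded input. It applies to fully actuated systems and to underactuated systems satisfying the indefiniteness condition. Under full actuation, tracking is asymptotically exact (Theorem 1).
- The condition is necessary for enforcement to survive small changes of inertia, even with complete knowledge of the state, the model and the future disturbance. In this sense, further information does not enlarge the class of systems that can be handled (Theorem 2).
- The condition can be met with $m\le n$ actuators exactly when $n\le m(m+3)/2-1$. Suitable mechanisms therefore need only one sensor and about $\sqrt{2n}$ actuators (Corollary 1).

The design borrows the oscillatory inputs cited above, direct search (Kolda et al., 2003), and the search through controllers of Mårtensson (1985) and Miller and Davison (1991). The main new element is a calibrate-and-scan cycle. It contracts all $2n$ error coordinates from scalar readings, without reconstructing the state or the model.

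Section 2 formulates the problem and Section 3 presents the controller. Section 4 contains the theorems and their proofs, Section 5 treats two examples, and Section 6 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathbb S^m$ is the space of symmetric $m\times m$ matrices. $DX[v]$ is the derivative of $X(q)$ in the direction $v$. A $\delta$-net of a compact set is a finite subset within distance $\delta$ of each point of the set.

## 2. System Dynamics and Problem Formulation

Let $q\in\mathbb R^n$ and $\tau\in\mathbb R^m$, with $1\le m\le n$, obey

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d(t)=B(q)\tau. \tag{1}$$

The terms represent inertia, Coriolis forces, gravity, friction, disturbance and actuation. Sankaranarayanan et al. (2023) treat $B=I$.

**Property 1.** $M$ and $B$ are smooth, $B$ has rank $m$, and $\underline m I\preceq M(q)\preceq\overline m I$ for some $\underline m,\overline m>0$.

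**Property 2.** $G$ and $F$ are locally Lipschitz and $d$ is measurable. For some positive constants, $\|C\dot q\|\le\overline c\|\dot q\|^2$, $\|G\|\le\overline g$, $\|F\|\le\overline f\|\dot q\|$ and $\|d\|\le\overline d$.

**Property 3.** The Coriolis forces are $C\dot q=DM[\dot q]\dot q-\frac12\nabla_q(\dot q^TM\dot q)$. Consequently,

$$\tfrac{d}{dt}\big(\tfrac12\dot q^TM\dot q\big)=\dot q^T(B\tau-G-F-d).$$

**Assumption 1 (Desired trajectory).** The reference $q_d$ is $C^2$, with $\dot q_d$ and $\ddot q_d$ bounded.

Let $e=q-q_d$. The measurement is $y(t)=h(t,e(t))$, and the constraint is $y(t)<1$.

**Assumption 2 (Constraint).** We have $h(t,0)=0$. For some $L\ge1$, all arguments and all $\theta\in[0,1]$,

$$|h(t,e)-h(t',e')|\le L\big(\|e-e'\|+\|e\|\,|t-t'|\big), \tag{2a}$$

$$h(t,e)-h(t,\theta e)\ge(1-\theta)\|e\|/L. \tag{2b}$$

The sets $\{q:h(t,q-q_d(t))\le1\}$ lie in a compact workspace $\mathcal W$ that is the closure of its interior.

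In particular,

$$\|e\|/L\le y\le L\|e\|. \tag{3}$$

**Remark 1.** The bounds $|e_i|<b_i(t)$ correspond to

$$y=\max_i |e_i|/b_i(t). \tag{4}$$

Conditions (2) hold if the $b_i$ are Lipschitz, bounded, and bounded away from zero. This includes the exponentially decreasing bounds of Sankaranarayanan et al. (2023). Balls, ellipsoids and nonconvex star-shaped sets described by (2) are also allowed.

**Assumption 3 (Available information).** The controller knows $m$ and whether $m=n$. It has a clock and measures $y$. The terms of (1), their bounds, $q_d$, $h$, $L$ and the initial state are unknown.

Write $Y=M^{-1}B$, $\Gamma[v]=M^{-1}C(q,v)v$ and $f=-M^{-1}(G+F+d)$. Then

$$\ddot q=Y\tau-\Gamma[\dot q]+f,$$

where $\Gamma[v]$ is quadratic in $v$. Define the $\mathbb R^n$-valued quadratic form

$$Q(q)[z]=-\Gamma[Yz]-DY[Yz]z,\qquad z\in\mathbb R^m. \tag{5}$$

**Assumption 4 (Full or indefinite actuation).** For every $q\in\mathcal W$ and every $\alpha\ne0$ with $\alpha^TY(q)=0$, the form $z\mapsto\alpha^TQ(q)[z]$ takes both signs.

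**Remark 2.** Assumption 4 holds automatically when $m=n$. For $m<n$, it says that vibrating the actuators can push each unactuated direction both ways. It is an indefiniteness condition of the kind studied by Bullo and Lewis (2005).

**Control Problem:** Under Properties 1–3 and Assumptions 1–4, find one causal controller that keeps $y(t)<1$ for all $t\ge0$ with bounded input, from every initial state with $y(0)<1$.

## 3. Proposed Control Solution

The input is a sequence of pulses. A pulse is specified by a duration $T$ and an element of the cone

$$\mathcal C=\{c=(w,P)\in\mathbb R^m\times\mathbb S^m:P\succeq0\}.$$

When $m=n$, we set $P=0$ throughout, so that $\mathcal C=\mathbb R^m\times\{0\}$. The *pulse* $c$, started at time $t_0$, is

$$\tau(t_0+\sigma T)=\frac{w+P^{1/2}\phi''(\sigma)}{T^2},\qquad \phi_j(\sigma)=\frac{1-\cos(2\pi j\sigma)}{\sqrt2\,\pi j}, \tag{6}$$

for $0\le\sigma<1$ and $j=1,\dots,m$.

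The controller runs in stages indexed by an integer $N>m$. For each $N$, fix a $1/N$-net $\mathcal N$ of $\{c\in\mathcal C:\|c\|\le N\}$ and put

$$J=|\mathcal N|,\qquad H=NJ,\qquad\delta=(NH)^{-2}.$$

If $m<n$, also fix a $\delta$-net $c_1,\dots,c_{J_0}$ of $\{c\in\mathcal C:\|c\|\le N,\ P\succeq I\}$. If $m=n$, put $J_0=0$. Finally, let

$$\Lambda=\delta^{-2J_0-4},\qquad\ell=\Lambda^{-6}. \tag{7}$$

The net $\mathcal N$ covers a segment of length $2N$, so $J\ge N^2$. Also, $\Lambda\ge(N^2J)^8$.

A stage consists of a descent followed by an unending sequence of holding cycles.

**Descent.** At the starting time $t_N$ of the stage, set

$$T=\ell N^{-2}\exp(-Nt_N)\Big(1+\int_0^{t_N}\|\tau\|\,dt\Big)^{-1}. \tag{8}$$

A *step* in the direction $c\in\mathcal N$ applies the pulse $2\ell c$ with duration $T$, and then replaces $T$ by $T/N^3$. The step succeeds if it lowers $y$ by at least $\ell/N$.

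A *round* takes each $c\in\mathcal N$ in turn and repeats the step in that direction until its first failure. The descent ends after the first round that fails to lower $y$ by at least $\ell$ overall. The value of $T$ is then frozen.

**Holding cycles.** If $m=n$, let $k=1,2,\dots$ be the number of the cycle. If $m<n$, let $k=1$ in every cycle. All pulses of the cycle have duration $T/k$. Put

$$\lambda=\ell/k^2,\qquad r_j=\lambda\delta^{-2j},\qquad\bar r=r_{J_0+1}=\delta^2\Lambda\lambda.$$

The cycle begins with a *calibration*. For $j=1,\dots,J_0$, apply the pulse $2r_jc_j$ and record the final reading $y_j$. Let $\hat c$ be a $c_j$ that minimizes $y_j/r_j$. If $m=n$, let $\hat c=0$.

Three operations are built from $\hat c$:

- The *signed pulse* $c$, for any $c$ in the linear span of $\mathcal C$, is the pulse $c+\|c\|\hat c$. This element belongs to $\mathcal C$.
- The *shift* by $c$ is the signed pulse $c$ followed by the signed pulse $-c$.
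- A *scan* at scale $r$ starts at offset $0$ and visits every offset $c\in\mathcal N$, reading $y$ at each. It passes from an offset $c$ to the next offset $c^+$ by the shift $r(c^+-c)$. It ends by shifting to an offset with the lowest reading, and returns that offset.

After the calibration, the cycle performs the following *contraction* for $r=\bar r,\bar r/2,\bar r/4,\dots$, as long as $r\ge\lambda$:

1. Scan at scale $r$.
2. Apply $H$ zero pulses.
3. Scan again at scale $r$, and call the returned offset $c''$.
4. Apply the signed pulse $rc''/H$.

**Adaptive law.** Start at any stage $N_0>m$ with $y(0)\le1-1/(N_0-1)$. Abandon stage $N$ and begin stage $N+1$ as soon as

$$y\ge1-\frac1N\ \text{ during the descent},\qquad\text{or}\qquad y\ge\frac1{Nk}\ \text{ during a holding cycle}. \tag{9}$$

**Remark 3.** The descent cannot observe the velocity, so it makes each step fast enough for the inherited velocity to be irrelevant. Continuing in this way would require unbounded input. The holding cycles avoid this by removing the velocity error. The calibration finds a vibration with almost no net effect, which serves as a bias and makes pulses of both signs available. The first scan cancels the position error. The wait converts the velocity error into a new position error, and the second scan finds the command that cancels it.

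## 4. Closed-Loop Stability Analysis

**Theorem 1.** *Let Properties 1–3 and Assumptions 1–4 hold, and let $y(0)<1$. Under the controller of Section 3, the solution of (1) exists for all $t\ge0$ and only finitely many stages occur. Moreover:*

1. *$\sup_{t\ge0}y(t)<1$, the input is bounded, and $y\le1/N_0$ after a finite time.*
2. *If $m=n$, then $e\to0$ and $\dot e\to0$.*
3. *If $m<n$, then $\dot q$ is bounded provided that either $\dot q^TF(\dot q)\ge f_0\|\dot q\|^2$ for some $f_0>0$, or $N_0\ge16L\overline c/\underline m$.*

*Proof:* The letter $K$ denotes constants that may change from line to line. They depend on the plant, $\mathcal W$, $L$, $q_d$ and $\dot q(0)$, but not on $N$, $k$ or time. The symbol $O(x)$ denotes a term of norm at most $Kx$.

Steps 1 and 2 describe what pulses can do. Steps 3 and 4 show that a stage is never abandoned if $N$ exceeds a constant of the same kind. They proceed by induction over the pulses, so every pulse considered starts with $y<1$, and hence in $\mathcal W$.

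*Step 1: Available directions.* Let $A(q)$ be the linear map on the span of $\mathcal C$ defined by

$$A(q)(w,P)=Y(q)w+\sum_jQ(q)[z_j]\quad\text{when }P=\sum_jz_jz_j^T.$$

For a unit vector $\alpha$, consider

$$\max\{\alpha^TA(q)c:\ c\in\mathcal C,\ \|c\|\le1\}. \tag{10}$$

If $\alpha^TY\ne0$, a suitable $c=(w,0)$ shows that (10) is positive. Otherwise, Assumption 4 gives the same conclusion with $c=(0,zz^T)$. By continuity and compactness, (10) has a positive lower bound over $q\in\mathcal W$ and all unit $\alpha$.

Expression (10) is the support function of a compact convex set, which therefore contains a fixed ball about the origin. Hence, for $q\in\mathcal W$,

$$\text{every }v\in\mathbb R^n\text{ equals }A(q)c\text{ for some }c\in\mathcal C\text{ with }\|c\|\le K\|v\|. \tag{11}$$

If $m<n$, apply (11) to $v=-A(q)(0,I)$ and add $(0,I)$ to the result. This gives $c^0=(w^0,P^0)$ with

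$$A(q)c^0=0,\qquad P^0\succeq I,\qquad\|c^0\|\le K. \tag{12}$$

*Step 2: Effect of one pulse.* Let a pulse $c$ of duration $T$ start at $q_0=q(t_0)\in\mathcal W$. Put

$$a=\|c\|^{1/2},\qquad\mu=T(1+\|\dot q(t_0)\|),\qquad\varepsilon=a^3+a\mu+\mu^2.$$

Suppose that $a+\mu$ is below a sufficiently small constant. We claim that $q$ and $e$ move by $O(a+\mu)$ during the pulse, and that the final values satisfy

$$e^+=e+T\dot e+\tfrac12A(q_0)c+O(\varepsilon),\qquad T\dot e^+=T\dot e+A(q_0)c+O(\varepsilon). \tag{13}$$

Let primes denote derivatives in $\sigma$, and put $\gamma=P^{1/2}\phi$. Both $\gamma$ and $\gamma'$ are $O(a)$ and vanish at $\sigma=0,1$. About $\sigma=1/2$, the function $\gamma$ is even and $\gamma'$ is odd. Since the functions $\phi_j'=\sqrt2\sin(2\pi j\sigma)$ are orthonormal,

$$\int_0^1\gamma'\gamma'^T=P,\qquad\int_0^1(1-\sigma)\gamma'\gamma'^T=\tfrac12P,\qquad\int_0^1\gamma\gamma'^T=0. \tag{14}$$

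The variable $\xi=q'-Y(q)\gamma'$ satisfies $\|\xi(0)\|\le\mu$ and

$$\xi'=Y(q)w-\Gamma[q']-DY[q']\gamma'+T^2f,\qquad\|T^2f\|\le K\mu(\mu+\|q'\|).$$

As long as $\|\xi\|\le2(a+\mu)$ and $\|q-q_0\|\le1$, we have $q'=O(a+\mu)$ and $\xi'=O((a+\mu)^2)$. For small $a+\mu$, both bounds therefore persist on $[0,1]$, and $\xi=O(\mu+a^2)$. With $Y_0=Y(q_0)$, it follows that

$$q'=Y_0\gamma'+O(\mu+a^2),\qquad q-q_0=Y_0\gamma+O(\mu+a^2).$$

Substitution gives

$$\xi'=Y_0w+Q(q_0)[\gamma']+O(\varepsilon),$$

$$Y(q)\gamma'=Y_0\gamma'+DY(q_0)[Y_0\gamma]\gamma'+O(\varepsilon).$$

By (14), $q'(1)=\xi(1)=q'(0)+A(q_0)c+O(\varepsilon)$, and

$$q(1)-q_0=\xi(0)+\int_0^1(1-\sigma)\xi'+\int_0^1Y(q)\gamma'=q'(0)+\tfrac12A(q_0)c+O(\varepsilon).$$

Subtracting the Taylor expansion of $q_d$, whose remainder is $O(T^2)$, proves (13).

*Step 3: The descent.* Let $E=(1+\dot q^TM\dot q)^{1/2}$. While $q\in\mathcal W$, Properties 1–3 give $\dot E\le K(E+\|\tau\|)$. Thus, whatever the earlier stages did,

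$$1+\|\dot q(t)\|\le K\exp(Kt)\Big(1+\int_0^t\|\tau\|\Big). \tag{15}$$

For large $N$, (8) and (15) give $\mu\le\ell/N$ at the first step. Whenever this inequality holds, (13) shows that a step in the direction $c$ satisfies

$$e^+-e=\ell A(q)c+O(\ell/N),\qquad T(1+\|\dot q^+\|)\le KN\ell. \tag{16}$$

Dividing $T$ by $N^3$ restores $\mu\le\ell/N$. Hence (16) holds at every step, and each step changes $q$, $e$ and $y$ by $O(N\ell)$.

By (9) and the choice of $N_0$, the stage starts with $y\le1-1/(N-1)$. All rounds before the current one have lowered $y$, and a round contains $J$ failures. Including the motion within a pulse, we obtain

$$y\le1-\frac1{N-1}+KNJ\ell+K\sqrt{N\ell}<1-\frac1N.$$

The descent is therefore not abandoned. It ends after finitely many steps, because $y\ge0$ limits both the number of consecutive successes and the number of rounds.

Let $s$ be the number of successes in the last round. That round lowers $y$ by less than $\ell$, so

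$$s\ell/N\le\ell+KNJ\ell.$$

The round therefore has at most $KN^2J$ steps. Their endpoints, in both $q$ and $e$, lie within $KN^3J\ell$ of the values $q_0,e_0$ at the start of the round.

Suppose that $\|e_0\|\ge N^4J\ell$. By (11), some $c\in\mathcal N$ satisfies

$$A(q_0)c=-e_0/\|e_0\|+O(1/N).$$

At the start of each step of the round, $e/\|e\|=e_0/\|e_0\|+O(1/N)$ and $A(q)c=A(q_0)c+O(1/N)$. Every step in this direction thus gives

$$e^+=(1-\ell/\|e\|)e+O(\ell/N).$$

By (2), $y^+-y\le-\ell/L+K\ell/N\le-\ell/N$. This direction would never fail, contrary to the definition of a round.

Hence $\|e_0\|<N^4J\ell$. At the end of the descent,

$$T\le\ell,\qquad\|e\|+HT\|\dot e\|\le3N^4J\ell\le\ell/\delta. \tag{17}$$

*Step 4: The holding cycles.* Within a cycle, put

$$p=(T/k)\dot e,\qquad Z=\|e\|+H\|p\|,$$

and let $A$ be the value of $A(q)$ at the start of the cycle. We show that $Z\le\lambda/\delta$ at the start implies $Z\le\lambda$ at the end.

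Every pulse of the cycle has norm at most $2N(N+1)\bar r\le\Lambda\lambda$. A contraction contains $4(J+1)+H+1\le2H$ pulses. The cycle thus contains at most $J_0+2H(1+\log_2\Lambda)\le\Lambda$ pulses.

Consider a pulse that starts with $Z\le\Lambda\lambda$. By (7) and (17),

$$a\le\Lambda^{-5/2}/k,\qquad\mu\le K\Lambda^{-5}/k,\qquad\varepsilon\le K\Lambda^{-3/2}\lambda.$$

Its initial configuration is within $K\Lambda^{-5}$ of that of the cycle. Replacing $A(q)$ by $A$ in (13) therefore costs $O(\Lambda^{-4}\lambda)$, and

$$e^+=e+p+\tfrac12Ac+O(\delta\lambda),\qquad p^+=p+Ac+O(\delta\lambda). \tag{18}$$

During this pulse, $y\le K\Lambda^{-5/2}/k<1/(Nk)$, so (9) is not triggered. The estimates below verify $Z\le\Lambda\lambda$ at each successive pulse.

First consider the calibration. Suppose that $Z\le\delta r_j$ before its $j$th pulse, as is the case for $j=1$. After that pulse, (18) gives

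$$e=r_jAc_j+O(\delta r_j),\qquad Z\le KNHr_j\le\delta r_{j+1}.$$

These relations hold for all $j$ by induction. From (3),

$$\|Ac_j\|/L-K\delta\le y_j/r_j\le L\|Ac_j\|+K\delta.$$

By (12), some $c_j$ has $\|Ac_j\|\le K\delta$. The selected element consequently satisfies

$$\|A\hat c\|\le K\delta, \tag{19}$$

and the calibration ends with $Z\le\bar r$. Both conclusions are immediate when $m=n$.

Now consider a contraction at scale $r\in[\lambda,\bar r]$ that starts from $(e_0,p_0)$ with $Z\le r$. Its signed pulses have $\|c\|\le2Nr$. By (18) and (19), each obeys

$$e^+=e+p+\tfrac12Ac,\qquad p^+=p+Ac \tag{20}$$

up to an error $O(N\delta r)$. Compare the true motion with the exact recursion (20), driven by the same commands. Over at most $2H$ pulses, the differences in $e$ and in $Hp$ are

$$O(H^2N\delta r)=O(r/N).$$

In (20), a shift by $c$ leaves $p$ unchanged and adds $2p+Ac$ to $e$. It follows that $Z\le KNHr\le\Lambda\lambda$ at the start of every pulse of the contraction.

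During the first scan, the drift caused by $p_0$ is at most $2(J+1)r/H\le4r/N$. The error at the offset $c$ is therefore

$$e=e_0+rAc+O(r/N).$$

By (11), this is $O(r/N)$ for some $c\in\mathcal N$. By (3), it is also $O(r/N)$ at the offset with the lowest reading. The scan thus ends with $e=O(r/N)$.

After the $H$ zero pulses, $e=Hp_0+O(r/N)$. The same argument shows that the second scan ends with

$$e=O(r/N),\qquad Hp_0+rAc''=O(r/N).$$

In particular, $Ac''=O(1)$. The last signed pulse changes $e$ by $O(r/N)$ and gives

$$Hp=Hp_0+rAc''+O(r/N)=O(r/N).$$

Hence $Z\le Kr/N\le r/2$, which is the starting condition for the next contraction. The last scale is below $2\lambda$, so the cycle ends with $Z\le\lambda$.

From one cycle to the next, $\lambda$ decreases by a factor of at most $4\le1/\delta$, and the pulse duration does not increase. The starting condition $Z\le\lambda/\delta$ therefore recurs. It holds in the first cycle by (17), so the stage is never abandoned.

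*Step 5: Conclusion.* Consider any stage, whether or not $N$ is large. By (9), $y\le1-1/N$ throughout it. Thus $q\in\mathcal W$, and (15) excludes finite escape under bounded input.

The descent has finitely many pulses, by the counting argument of Step 3. The holding input is bounded. For $m<n$, the pulse duration is fixed and $\|c\|\le\Lambda\ell$. For $m=n$, we have $P=0$ and

$$\|\tau\|\le\Lambda\lambda k^2/T^2=\Lambda\ell/T^2.$$

The cycles cannot accumulate in finite time, since $\sum1/k=\infty$.

By Steps 3 and 4, there is a last stage, and it lasts forever. This proves statement 1. For $m=n$, (9) and (3) also give $e\to0$.

For the velocity, we use an estimate of the type found in Hartman (1960). Since the input is bounded, there is a constant $\beta$ such that

$$\|\ddot e\|\le\kappa\|\dot e\|^2+\beta,\qquad\kappa=2\overline c/\underline m.$$

Suppose that eventually $\|e\|\le\rho$, where $8\kappa\rho\le1$. If $\dot e$ were unbounded, there would be arbitrarily late times $t$ at which $v=\|\dot e(t)\|=\max_{[0,t]}\|\dot e\|$ is arbitrarily large. Taylor's formula on $[t-4\rho/v,t]$ gives

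$$4\rho\le2\rho+8\rho^2(\kappa+\beta/v^2).$$

This implies $v^2\le8\rho\beta$, a contradiction.

For $m=n$, such a $\rho$ exists because $e\to0$. Then $\dot e$ and $\ddot e$ are bounded, and Barbalat's lemma gives $\dot e\to0$. This proves statement 2.

For $m<n$ and $N_0\ge16L\overline c/\underline m$, take $\rho=L/N_0$. Under the friction condition instead, the derivative of the kinetic energy is at most $-f_0\|\dot q\|^2$ plus a constant multiple of $\|\dot q\|$. In both cases $\dot q$ is bounded, which proves statement 3. ∎

The next theorem compares the controller with one that has unlimited information. A *task* is a choice of $G,F,d,q_d,h$ satisfying Property 2 and Assumptions 1–2, together with an initial state for which $y(0)<1$. Inertia matrices are understood to satisfy Properties 1–3, and closeness refers to their values and first derivatives on $\mathcal W$.

**Theorem 2.** *Fix $M$, $B$ and $\mathcal W$. The following are equivalent.*

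- *(a) Assumption 4 holds.*
- *(b) For every inertia matrix sufficiently close to $M$ and every task, the controller of Section 3 keeps $y<1$ for all time with bounded input.*
- *(c) For every inertia matrix sufficiently close to $M$ and every task, some locally integrable input keeps $y<1$ for all time.*

*Proof:* Assumption 4 is equivalent to the positivity of (10) on a compact set. This property persists under small changes of $M$ and $DM$. Theorem 1 thus shows that (a) implies (b), and (b) clearly implies (c).

For the remaining implication, let $\eta(q)$ be a smooth vector field with $B^T\eta\equiv0$. By Property 3, the momentum $\Phi=\eta^TM\dot q$ satisfies, for every input,

$$\dot\Phi=S[\dot q]-\eta^T(G+F+d),\qquad S[v]=\tfrac12v^TDM[\eta]v+v^TM\,D\eta[v]. \tag{21}$$

With $\alpha=M\eta$, the same form is $S[v]=v^TD\alpha[v]-\alpha^T\Gamma[v]$. Differentiating $\alpha^TY\equiv0$ then gives

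$$S[Yz]=\alpha^TQ[z]. \tag{22}$$

Suppose that (a) fails at $q_0\in\mathcal W$. After a change of sign, there is $\alpha_0\ne0$ with $\alpha_0^TY(q_0)=0$ and $\alpha_0^TQ(q_0)[z]\ge0$ for all $z$. Put $\eta_0=M(q_0)^{-1}\alpha_0$, and let

$$\Pi=I-Y(B^TY)^{-1}B^T.$$

This is the $M$-orthogonal projection onto $\ker B^T$, and its kernel is $\operatorname{im}Y$. For an arbitrarily small $\epsilon>0$ and a parameter $\omega>0$, define

$$\tilde M=\big(1+\epsilon\sin(\eta_0^T(q-q_0))\big)M,\qquad\eta=\Pi(q)\big(\eta_0+\omega(q-q_0)\big).$$

At $q_0$, the form in (21) for $\tilde M$ and $\eta$ is

$$\tilde S[v]=S_0[v]+\tfrac\epsilon2\|\eta_0\|^2v^TMv+\omega(\Pi v)^TM\Pi v,$$

where $S_0$ corresponds to $\epsilon=\omega=0$. By (22), the sum of the first two terms is positive definite on $\operatorname{im}Y$. The third term is nonnegative and vanishes only there. By compactness of the unit sphere, $\tilde S$ is positive definite for large $\omega$.

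Choose a small ball $U$ about $q_0$ on which $\tilde S$ is uniformly positive definite and $\eta^T\eta_0\ge\|\eta_0\|^2/2$. Take $G=F=0$ and $d=-\eta_0$. By (21), there is $\nu>0$ such that the momentum of the perturbed system satisfies

$$\dot\Phi\ge\nu(1+\Phi^2)\quad\text{while }q\in U.$$

Then $\arctan\Phi$ increases at rate at least $\nu$, so no motion stays in $U$ longer than $\pi/\nu$. Since $\mathcal W$ is the closure of its interior, $U\cap\mathcal W$ contains a box. Its centre and the measurement (4) define a task that no input can fulfil. Hence (c) fails. ∎

**Corollary 1.** *Let $m\le n$. A system satisfying Assumption 4 on some workspace with nonempty interior exists if and only if*

$$n\le\frac{m(m+3)}2-1. \tag{23}$$

*The least number of actuators for which the statements of Theorem 2 can hold is therefore $\lceil(\sqrt{8n+17}-3)/2\rceil$.*

*Proof:* Under Assumption 4, the linear map $\alpha\mapsto\alpha^TQ$ is injective on the $(n-m)$-dimensional space $\ker Y^T$. Its image does not contain the form $\|z\|^2$. Hence $n-m\le m(m+1)/2-1$, which is (23). Section 5.2 gives a system for every pair satisfying (23). ∎

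**Remark 4 (Exact tracking).** Statement 2 of Theorem 1 cannot be extended to $m<n$. Take a constant reference $q_0$, a field $\eta$ as in (21), and a constant $d$ with $\eta(q_0)^T(G(q_0)+d)\ne0$. If $e\to0$ with bounded input, Step 5 gives $\dot q\to0$. Then $\Phi\to0$ while $\dot\Phi$ tends to a nonzero limit, which is impossible.

**Remark 5 (Sensor resolution).** Finitely many threshold alarms on $y$ would not suffice. Such a sensor is constant on some shell $\theta<y<1$. Take $\ddot q=\tau$ and $y=\|q\|$, and start in this shell. Until the reading changes, the input is independent of $\dot q(0)$. If that input is integrable near $t=0$, a sufficiently large outward velocity carries $q$ across the boundary.

## 5. Examples and Analysis

### 5.1 Two-link manipulator

Consider a two-link arm with both joints driven and an unknown fixed payload, as in one leg of the pick-and-place task of Sankaranarayanan et al. (2023). Supply the controller only with

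$$y=\max\{|e_1|/b_1,\ |e_2|/b_2\}.$$

Assumption 4 holds automatically. By Theorem 1, both joint errors stay within their bounds, the torque is bounded, and the position and velocity errors tend to zero. The same controller works if the motors are exchanged, reversed, or coupled through an unknown invertible transmission.

### 5.2 Carriage with passive links

A carriage of positive mass has position $x\in\mathbb R^m$ and is driven by the force $\tau$. It carries $n-m$ freely hinged links. Link $j$ has a point mass $\varrho_j$ at $x+l_ju_j(\vartheta_j)$, where the unit vector $u_j$ rotates in a fixed plane. Put $v_j=du_j/d\vartheta_j$, so that $dv_j/d\vartheta_j=-u_j$. With total mass $\varrho$, the kinetic energy is

$$\tfrac12\varrho\|\dot x\|^2+\sum_j\Big(\varrho_jl_j\dot\vartheta_j\,v_j^T\dot x+\tfrac12\varrho_jl_j^2\dot\vartheta_j^2\Big).$$

A velocity lies in $\operatorname{im}Y$ exactly when the hinge momenta vanish, that is, when $l_j\dot\vartheta_j=-v_j^T\dot x$. For a constant unactuated direction $\eta=(0,\eta_1,\dots,\eta_{n-m})$, the form (21) on these velocities is

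$$S=\sum_j\eta_j\varrho_j(u_j^T\dot x)(v_j^T\dot x).$$

This form in $\dot x$ has zero trace, so it takes both signs unless it vanishes. By (22), Assumption 4 holds exactly where the matrices $u_jv_j^T+v_ju_j^T$ are linearly independent. The condition does not involve the masses or lengths.

Matrices of this type span the traceless symmetric matrices. Indeed, pairs of coordinate vectors give the off-diagonal ones, and their rotations by $45^\circ$ give the diagonal ones. Whenever (23) holds, the hinges and angles can therefore be chosen to give independence, which persists on a closed ball of configurations. This completes the proof of Corollary 1.

For example, a three-axis carriage can carry five such links. Within that workspace, one scalar reading suffices to keep all eight coordinates inside their own time-varying bounds, despite unknown bounded disturbance torques at the passive hinges.

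## 6. Conclusions

Under full or indefinite actuation, the scalar that defines a star-shaped position constraint is enough to enforce it on an unknown EL system with bounded input. Full knowledge of the state and the model would not enlarge the class of systems for which all such constraints can be enforced robustly to changes of inertia. The least number of actuators in that class was determined exactly.

The construction uses an exact measurement and very large gains. Asymptotically exact tracking also uses a pulse rate that grows without bound. For underactuated systems, boundedness of the velocity is proved only under the extra conditions in statement 3 of Theorem 1. Whether those conditions can be removed, and how much torque scalar sensing necessarily costs, are not settled here.

## References

Barbero-Liñán, M. and Sigalotti, M. (2015). New high order sufficient conditions for configuration tracking. *Automatica*, 62, 222–226.

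Bechlioulis, C.P. and Rovithakis, G.A. (2008). Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. *IEEE Transactions on Automatic Control*, 53(9), 2090–2099.

Berger, T., Ilchmann, A., and Ryan, E.P. (2023). Funnel control – a survey. arXiv:2310.03449.

Bressan, A. and Rampazzo, F. (2010). Moving constraints as stabilizing controls in classical mechanics. *Archive for Rational Mechanics and Analysis*, 196, 97–141.

Bullo, F. and Lewis, A.D. (2005). Low-order controllability and kinematic reductions for affine connection control systems. *SIAM Journal on Control and Optimization*, 44(3), 885–908.

Cao, M. and Morse, A.S. (2007). Station keeping in the plane with range-only measurements. In *Proceedings of the American Control Conference*.

Gkesoulis, A.K., Psillakis, H.E., Karras, G.C., Bechlioulis, C.P., and Valavanis, K.P. (2026). On prescribed performance differentiation and output-feedback tracking control of uncertain Euler-Lagrange systems. arXiv:2611.35947.

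Hartman, P. (1960). On boundary value problems for systems of ordinary, nonlinear, second order differential equations. *Transactions of the American Mathematical Society*, 96, 493–509.

Ilchmann, A., Ryan, E.P., and Sangwin, C.J. (2002). Tracking with prescribed transient behaviour. *ESAIM: Control, Optimisation and Calculus of Variations*, 7, 471–493.

Kolda, T.G., Lewis, R.M., and Torczon, V. (2003). Optimization by direct search: New perspectives on some classical and modern methods. *SIAM Review*, 45(3), 385–482.

Mårtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 6(2), 87–91.

Martínez, S., Cortés, J., and Bullo, F. (2003). Analysis and design of oscillatory control systems. *IEEE Transactions on Automatic Control*, 48(7), 1164–1177.

Miller, D.E. and Davison, E.J. (1991). An adaptive controller which provides an arbitrarily good transient and steady-state response. *IEEE Transactions on Automatic Control*, 36(1), 68–81.

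Paul, C.K. and Jagtap, P. (2026). Velocity-free funnel control of Euler-Lagrange systems: An artificial-delay approach. arXiv:2611.16707.

Sankaranarayanan, V.N., Satpute, S., Roy, S., and Nikolakopoulos, G. (2023). Adaptive control of Euler-Lagrange systems under time-varying state constraints without a priori bounded uncertainty. arXiv:2311.00067.

Schaa, J. and Berger, T. (2026). Funnel control with input filter for nonlinear systems with arbitrary relative degree. arXiv:2605.19777.

Suttner, R. (2023). Extremum seeking control for fully actuated mechanical systems on Lie groups in the absence of dissipation. *Automatica*, 152, 110945.

Tee, K.P., Ge, S.S., and Tay, E.H. (2009). Barrier Lyapunov functions for the control of output-constrained nonlinear systems. *Automatica*, 45(4), 918–927.

Wang, Q., McNamee, P., and Nili Ahmadabadi, Z. (2026). Logarithmic barrier functions for practically safe extremum seeking control. arXiv:2604.03138.
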